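\documentclass[preprint,3p,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsfonts,amsthm,amsmath,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\textnormal{mix}}}
\newcommand{\trel}{t_{\textnormal{rel}}}
\newcommand{\cS}{\mathcal{S}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Equilibrium Transitions Without Metastability:\\ Noisy Best Responses in Federated Learning and Network Games}
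\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a server in federated learning (FL) pays a unit price that grows with the collective effort of its clients, the equilibrium effort can jump at a critical reward factor. Jumps in interacting systems usually come with metastability, so imperfect agents may need exponential time to reach the new equilibrium. We prove that this does not happen in the FL game, or on any symmetric network of complementarities, provided that marginal cost divided by effort is nondecreasing. For every reward strength and every noise level, the logit best responses of $m$ clients mix in $\mathcal{O}(\log m)$ rounds, with a constant that depends only on the noise level and on local payoff bounds. The potential need not be concave and the interaction need not be weak. The relaxation time grows at most linearly in the inverse noise, and a positive base price makes it bounded uniformly in the noise. The cost condition is sharp: every convex nondecreasing cost that violates it yields exponentially slow FL games. For the stationary FL game, we determine the order of the critical slowing down and the equilibria selected at the jump. The proofs rest on a correlation inequality that bounds the nonlinear stochastic dynamics by a random walk with killing.
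\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
In federated learning (FL) \citep{mcmahan2017}, a server relies on computation that is performed by its clients and is costly to them. \citet{liu2026} model this situation as a potential game in which the price of a unit of effort equals a reward factor $\lambda$ times the average effort. For quadratic costs and stationary efforts, they prove that the Nash equilibrium (NE) is unique for every $\lambda$ except possibly one value $\lambda^*$, where the equilibrium effort can jump. They suggest that the server choose $\lambda$ slightly above $\lambda^*$.

\subsection{Motivations}

\paragraph{Following the jump}
This advice is useful only if the clients reach the high-effort equilibrium in a reasonable time. Clients revise their efforts asynchronously and make mistakes. The standard model of such behavior is the logit response \citep{blume1993}, in which an action is chosen with probability proportional to $\exp(\beta\times\text{payoff})$. Under strong complementarities, logit dynamics is often metastable: the population stays near its initial state for a time exponential in its size. The mean-field Ising model is the classical example \citep{levin2010}. We therefore ask two questions.
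\begin{itemize}
\item For which costs, reward strengths, and interaction networks do noisy clients forget their initial efforts quickly?
\item How slow does the adjustment become near $\lambda^*$, and can the server remove the slowdown?
\end{itemize}

\paragraph{Why uniqueness is not enough}
A unique NE gives no bound on the adjustment time, and it does not exclude barriers created by entropy. The known general uniqueness arguments use scaling: multiplying the efforts of the others by $t>1$ multiplies a best response by at most $t$. This property fails for the paths of the noisy process, because rescaling the efforts also changes the noise level. We show that an averaged form of it survives.

\subsection{Main Results}
We consider $m$ clients with efforts $s_i\in[q_i,Q_i]\subset[0,\infty)$ and payoffs $s_i(a_i+\sum_jJ_{ij}s_j)-c_i(s_i)$. Here $J$ is any symmetric nonnegative network and $a_i\ge0$ is a base price. The condition on the costs is that $c_i'(x)/x$ be nondecreasing. Table~\ref{tab_summary} collects the bounds.
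\begin{enumerate}
\item \textbf{Rapid mixing on every network.} By Theorem~\ref{thm_mix}, logit dynamics mixes in $\mathcal{O}(\log m)$ rounds at every noise level and every interaction strength, when local payoffs are bounded. Correlations decay exponentially and mean efforts have bounded elasticity (Corollary~\ref{cor_static}).

\item \textbf{No metastability at low noise.} By Theorem~\ref{thm_universal}, the relaxation time is always at most $e(1+\beta Q^\top JQ)$. This bound does not involve the costs, and its order is optimal.

\item \textbf{A sharp dichotomy.} By Theorem~\ref{thm_slow}, every convex nondecreasing cost that violates the condition produces FL games with mixing time $e^{\Omega(\beta m)}$.

\item \textbf{Critical behavior of the FL game.} Theorems~\ref{thm_FL} and~\ref{thm_window} bound the relaxation time near $\lambda^*$ by a multiple of $\min\{|\lambda-\lambda^*|^{-1},1+\beta m\}$ and show that neither term can be improved. They also identify the equilibria selected by vanishing noise. Exact best responses converge geometrically for all $\lambda\ne\lambda^*$, at a rate independent of $m$ (Corollary~\ref{cor_BR}).
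\end{enumerate}

\begin{table}[h]
\centering
\caption{Time scales in rounds of $m$ updates. Constants are given in Section~\ref{sec_results}.}
\label{tab_summary}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X l l}
\toprule
Setting & Time scale & Result\\
\midrule
Any network, bounded local payoffs, fixed $\beta$ & $\tmix=\mathcal{O}(\log m)$ & Thm.~\ref{thm_mix}\\
Any network, positive base prices, any $\beta$ & $\trel\le1+\max_i(JQ)_i/a_i$ & Thm.~\ref{thm_mix}\\
Any network, any $\beta$ & $\trel\le e(1+\beta Q^\top JQ)$ & Thm.~\ref{thm_universal}\\
FL game, $\lambda\neq\lambda^*$, any $\beta$ & $\trel=\mathcal{O}\big((\lambda+\lambda^*)/|\lambda-\lambda^*|\big)$ & Thm.~\ref{thm_FL}\\
FL game at the jump, $\beta\to\infty$ & $\trel=\Theta(\beta m)$ & Thms.~\ref{thm_FL}, \ref{thm_window}\\
Cost condition violated, suitable $\lambda$, large $\beta$ & $\tmix=e^{\Omega(\beta m)}$ & Thm.~\ref{thm_slow}\\
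\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

\subsubsection{FL Games and Network Games}
Besides uniqueness, \citet{liu2026} prove that exact cyclic best responses converge when $\lambda\ne\lambda^*$ and each payoff is strongly concave in its own effort. Their quantitative guarantee is that one of the first $K$ iterates is an $\mathcal{O}(1/K)$-NE. With quadratic costs, our model is the network game of \citet{ballester2006} with complementarities and bounded efforts. \citet{belhaj2014} prove uniqueness in such games for positive base prices, extending the fixed-point argument of \citet{kennan2001}. \citet{massai2022} describe multiplicity and jumps for networks of spectral radius at most one. These works treat exact responses. The role of scaling in the deterministic problem is known from this literature.

\subsubsection{Logit Dynamics}
For finite potential games, the general mixing bounds of \citet{auletta2016} and \citet{maddux2024} are exponential in $\beta$, and the former shows that this cannot be avoided. In binary coordination games, fast convergence has been proved for suitable graphs \citep{montanari2010} or sufficiently large noise \citep{kreindler2013}. Our games have continuous efforts, and we restrict neither the graph nor the noise.

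\subsubsection{Gibbs Samplers and Spin Systems}
Logit dynamics is the Gibbs sampler of the potential. General rapid mixing criteria assume weak interaction \citep{dobrushin1968,bauerschmidt2019,eldan2022} or log-concavity \citep{ascolani2024}. In our setting the Hessian of the potential may have $m$ arbitrarily large positive eigenvalues. Recent results for binary spins with strong interaction concern a restricted range of parameters \citep{feng2026} or mixing within one phase \citep{paliy2026}. The closest continuous result is that of \citet{gerencser2023}, on a log-concave member of our class (see Section~\ref{subsec_gauss}). To our knowledge, no polynomial mixing bound was known for the class considered here, even with quadratic costs.

\subsubsection{Tools from Earlier Work}
We use the FKG inequality \citep{fkg1971,preston1974}, the observation that updates of a monotone system preserve monotone densities \citep{peres2013}, and the perturbation argument of \citet{holley1987}. Combining integration by parts with correlation inequalities goes back to the method of local Ward identities \citep{aizenman1980}. Our cost condition resembles the convexity condition for the GHS inequality in \citet{ellis1976}, which concerns even potentials on the whole line. The new ingredient is Theorem~\ref{thm_linear}.

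\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$ with $m\ge2$, and $\one$ for the vector of ones. For $s\in\mathbb{R}^m$, the average of the coordinates is $\bar s$, and $s_{-i}$ lists the coordinates other than $s_i$. The smallest and largest coordinates are $s_{\min}$ and $s_{\max}$. Inequalities between vectors are coordinatewise, and a function is nondecreasing if it is so in each coordinate. The symbol $C_0$ denotes an absolute constant.

\subsection{Outline of the Paper}
Section~\ref{sec_model} defines the game and the dynamics. Section~\ref{sec_results} states the results, and Section~\ref{sec_examples} applies them to examples. All proofs are in Section~\ref{sec_proof}. Section~\ref{sec_conclusions} lists open questions.

\section{A Network Game Framework with Noisy Responses}\label{sec_model}

We first define the game and the condition on the costs. We then describe how clients revise their efforts.

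\begin{definition}[Network effort game]\label{def_game}
Client $i\in[m]$ chooses $s_i\in\cS_i=[q_i,Q_i]$, where $0\le q_i<Q_i<\infty$, and receives
\[
P_i(s)=s_i\,p_i(s)-c_i(s_i),\qquad p_i(s)=a_i+(Js)_i.
\]
Here $a_i\ge0$ and $c_i\in C^1(\cS_i)$. The matrix $J$ is symmetric, with nonnegative entries and zero diagonal.
\end{definition}

On $\cS=\prod_i\cS_i$, this game has the exact potential \citep{monderer1996}
\[
P(s)=a^\top s+\frac12s^\top Js-\sum_{i=1}^m c_i(s_i).
\]

\begin{example}[Stationary FL game]\label{eg_FL}
Let $\lambda,\alpha_i,q_i>0$ and $a\ge0$. The payoff
\[
P_i(s)=(a+\lambda\bar s)\,s_i-\alpha_is_i^2
\]
corresponds to $a_i=a$, $J_{ij}=\lambda/m$ for $i\ne j$, and $c_i(x)=(\alpha_i-\lambda/m)x^2$. For $a=0$, this is the stationary game of \citet{liu2026}.
\end{example}

\subsection{Condition on the Costs}

\begin{assumption}\label{ass_cost}
For every $i\in[m]$, the function $x\mapsto c_i'(x)/x$ is nondecreasing on $(q_i,Q_i)$.
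\end{assumption}

Equivalently, $y\mapsto c_i(\sqrt y)$ is convex. The assumption holds for $bx^2$ with any real $b$, and hence in Example~\ref{eg_FL} for every $\lambda$. It is preserved by adding nonnegative multiples of $x^n$ with $n\ge2$. It does not require $c_i$ to be convex or increasing.

\subsection{The Noisy Best-Response Algorithm}
Fix $\beta\in(0,\infty)$. The \emph{logit response} of client $i$ to a price $p$ is the law on $\cS_i$ with density proportional to $\exp(\beta(px-c_i(x)))$.

\begin{algorithm}
\caption{Noisy best-response algorithm}\label{alg_logit}
\begin{algorithmic}[1]
\State \textbf{Input:} a profile $X^0\in\cS$; set $s=X^0$.
\For{rounds $k=1,2,\ldots$}
\For{each of $m$ updates}
\State select a client $i$ and redraw $s_i$ from its logit response to $p_i(s)$;
\EndFor
\State set $X^k=s$.
\EndFor
\end{algorithmic}
\end{algorithm}

We allow two kinds of schedules. In a \emph{sweep schedule}, every client is selected once per round, in a prescribed order that may change between rounds. In the \emph{random schedule}, the clients are selected independently and uniformly.

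The logit response is the conditional law of $s_i$ given $s_{-i}$ under the probability measure
\[
\pi(ds)\propto e^{\beta P(s)}\,ds\quad\text{on }\cS.
\]
Thus every update preserves $\pi$. Expectations and covariances of functions of $s$ refer to $\pi$. We write $\mu_i=\E[s_i]>0$ and $E_if=\E[f\mid s_{-i}]$.

\begin{definition}[Mixing and relaxation times]
For $\epsilon\in(0,1)$, the mixing time $\tmix(\epsilon)$ is the least $k$ such that, for every $X^0$, the law of $X^k$ is within total variation distance $\epsilon$ of $\pi$. The relaxation time $\trel$ is the least constant such that
\[
\Var(f)\le\trel\sum_{i=1}^m\E\big[(f-E_if)^2\big]\qquad\text{for all }f\in L^2(\pi).
\]
Equivalently, one update of the random schedule has spectral gap $1/(m\,\trel)$.
\end{definition}

\section{Mixing Results and Critical Slowing Down}\label{sec_results}

We begin with arbitrary networks, then show that Assumption~\ref{ass_cost} is necessary, and finally specialize to the FL game.

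\subsection{Rapid Mixing on Arbitrary Networks}\label{subsec_general}
The bounds involve the following constants.
\begin{itemize}
\item The total interaction and the effort ratio:
\[
W=Q^\top JQ,\qquad \Gamma=\max_{i}Q_i/q_i.
\]
\item The local payoff scale, measured in units of the noise:
\[
B=\beta\max_i\Big\{Q_i\,p_i(Q)+\max_{\cS_i}c_i-\min_{\cS_i}c_i\Big\}.
\]
\item Three time scales:
\begin{equation}\label{eq_N}
N_1=1+Be^{B},\qquad N_2=1+\max_i\frac{(JQ)_i}{a_i},\qquad N_3=\Gamma\,(1+2\beta W).
\end{equation}
We set $N_2=\infty$ if some $a_i=0$, and $N_3=\infty$ if some $q_i=0$.
\end{itemize}

\begin{theorem}[Rapid mixing]\label{thm_mix}
Let Assumption~\ref{ass_cost} hold and let $N=\min\{N_1,N_2,N_3\}$. Consider any sweep schedule or the random schedule.
\begin{enumerate}
\item Two runs $X$ and $Y$ of Algorithm~\ref{alg_logit} from arbitrary profiles can be coupled so that
\begin{equation}\label{eq_contraction}
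\E|X_i^k-Y_i^k|\le3N^2Q_i\,e^{-k/(2N)}\qquad\text{for all }i\in[m],\ k\ge0.
\end{equation}
\item The mixing time satisfies
\[
\tmix(\epsilon)\le C_0\,N\log\frac{mN(1+\beta W)}{\epsilon}.
\]
\item The relaxation time satisfies $\trel\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_mix}.
\end{proof}

\begin{remark}[The three time scales]
Since $\beta W\le mB$, the scale $N_1$ gives $\tmix(1/4)=\mathcal{O}(\log m)$ for every fixed $B$, however large. For the random schedule this order is optimal, since about $\log m$ rounds pass before every client has been selected. The scale $N_2$ depends on neither the noise nor the costs. The scale $N_3$ covers low noise without a base price.
\end{remark}

The next result is polynomial in $\beta$ and needs no positivity of $a_i$ or $q_i$.

\begin{theorem}[Absence of metastability]\label{thm_universal}
Under Assumption~\ref{ass_cost},
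\[
\trel\le e\,(1+\beta W).
\]
For the random schedule, $\tmix(\epsilon)\le C_0(1+\beta W)\big(\beta W+\log(m/\epsilon)\big)$.
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_mix}.
\end{proof}

The stationary law is controlled by the same constants. Let $\operatorname{dist}$ be the distance in the graph whose edges are the pairs with $J_{ij}>0$.

\begin{corollary}[Stationary efforts]\label{cor_static}
Let Assumption~\ref{ass_cost} hold and let $N$ be as in Theorem~\ref{thm_mix}.
\begin{enumerate}
\item For all $i,j$, we have $0\le\Cov(s_i,s_j)\le NQ_iQ_j\,e^{-\operatorname{dist}(i,j)/N}$.
\item If $J$ is replaced by $tJ$, then $0\le\frac{d}{dt}\log\mu_i\le N-1$ at $t=1$.
\item In Example~\ref{eg_FL} with $a>0$, we have $0\le\frac{d}{d\lambda}\log\mu_i\le2Q_{\max}/a$ for all $\lambda$, $\beta$, and $m$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{subsec_proof_mix}.
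\end{proof}

\subsection{Necessity of the Cost Condition}

\begin{theorem}[Exponential slowdown]\label{thm_slow}
Let $0<q<Q$, let $c\in C^1([q,Q])$ be convex and nondecreasing, and suppose that
\[
\frac{c'(Q)}{Q}<\lambda<\frac{c'(q)}{q}.
\]
Consider $m$ clients with efforts in $[q,Q]$ and payoffs $\lambda\bar s\,s_i-c(s_i)$. There are $\gamma,\beta_0,m_0>0$ such that, for $\beta\ge\beta_0$, $m\ge m_0$, and either kind of schedule,
\[
\tmix(1/4)\ge\frac{e^{\gamma\beta m}}{8m}.
\]
The same holds for the network game with $a_i=0$, $J_{ij}=\lambda/m$ for $i\neq j$, and $c_i=c$.
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_slow}.
\end{proof}

\begin{remark}[Dichotomy]
Fix a convex nondecreasing $C^1$ cost $c$ on an interval of positive efforts. If $c'(x)/x$ is nondecreasing, every network game with this cost mixes in time polynomial in $\beta W$ and $\log m$. Otherwise there are $q<Q$ and $\lambda$ as in Theorem~\ref{thm_slow}, and the complete network is exponentially slow.
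\end{remark}

\subsection{Critical Behavior of the Stationary FL Game}\label{subsec_FL}
In this subsection we consider Example~\ref{eg_FL} with $a=0$. As in \citet{liu2026}, let $\lambda^*\in(0,m\alpha_{\min})$ be the unique value for which the weights
\begin{equation}\label{eq_omega}
\omega_i=\frac{\lambda^*}{2m\alpha_i-\lambda^*}
\end{equation}
sum to one. We measure heterogeneity by $\chi=\max\{Q_{\max}/q_{\min},\,\alpha_{\max}/\alpha_{\min}\}$.

\begin{theorem}[Critical slowing down]\label{thm_FL}
For every $\lambda>0$ and $\beta>0$, the conclusions of Theorem~\ref{thm_mix} hold with
\[
N=\min\Big\{7\chi^5\,\frac{\lambda+\lambda^*}{|\lambda-\lambda^*|},\ \chi\big(1+2\beta m\lambda Q_{\max}^2\big)\Big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_FL}.
\end{proof}

The first term does not depend on $\beta$, so it also applies to exact best responses.

\begin{corollary}[Exact best responses]\label{cor_BR}
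Let $\lambda\ne\lambda^*$, let $s^*$ be the NE, and let $s^k$ be the profile after $k$ sweeps of exact best responses from any initial profile. With $N=7\chi^5(\lambda+\lambda^*)/|\lambda-\lambda^*|$,
\[
|s_i^k-s_i^*|\le3N^2Q_i\,e^{-k/(2N)}\qquad\text{for all }i\in[m].
\]
\end{corollary}
\begin{proof}
See Section~\ref{subsec_proof_FL}.
\end{proof}

To describe the critical point, put
\[
z_-=\max_i\frac{q_i}{m\omega_i},\qquad z_+=\min_i\frac{Q_i}{m\omega_i}.
\]
These are the constants $c_1$ and $c_2$ of \citet{liu2026}. They show that if $z_-<z_+$, then the NEs at $\lambda^*$ are the profiles $zm\omega$ with $z\in[z_-,z_+]$.

\begin{theorem}[The critical window]\label{thm_window}
Assume $z_-<z_+$. Fix the clients and $\tau\in\mathbb{R}$, set $\lambda=\lambda^*+\tau/(\beta m)$, and let $\beta\to\infty$.
\begin{enumerate}
\item The measure $\pi$ converges weakly to the law of $Z_\tau\,m\omega$, where $Z_\tau$ has density proportional to
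\[
\exp\Big(\frac{\tau}{2}\Big(1+\sum_i\omega_i^2\Big)z^2\Big)\quad\text{on }[z_-,z_+].
\]
\item The relaxation time satisfies
\[
\liminf_{\beta\to\infty}\frac{\trel}{\beta m}\ge2\Big(\alpha_{\min}-\frac{\lambda^*}{m}\Big)\Var(Z_\tau)>0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{subsec_proof_FL}.
\end{proof}

\begin{remark}[Optimality]
At $\lambda=\lambda^*$, vanishing noise selects the uniform distribution on the segment of NEs. Equation~\eqref{eq_omega} gives $\lambda^*\le2\alpha_{\max}$, so the lower bound is at least $\alpha_{\min}\Var(Z_\tau)$ once $m\ge4\chi$. The case $\tau=0$ shows that the orders $\beta m$ in Theorem~\ref{thm_FL} and $\beta W$ in Theorem~\ref{thm_universal} are attained. The case $\tau=\pm1$ shows that no bound uniform in $\beta$ can be of smaller order than $|\lambda-\lambda^*|^{-1}$.
\end{remark}

\subsection{Discussion of the Model}

\begin{remark}[Unequal data sizes]
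Suppose that the unit price is $\lambda\sum_j\rho_js_j$, with data shares $\rho_j>0$. Multiplying the payoff of client $i$ by $m\rho_i$ gives a game as in Definition~\ref{def_game}, with $J_{ij}=\lambda m\rho_i\rho_j$ and $c_i(x)=m\rho_i(\alpha_i-\lambda\rho_i)x^2$. Hence Section~\ref{subsec_general} applies when client $i$ has inverse noise $\beta m\rho_i$.
\end{remark}

\begin{remark}[Simultaneous responses]
Take two copies of each client and connect copy $i$ in one layer to copy $j$ in the other with weight $J_{ij}$. Updating first one layer and then the other is a sweep of this game. It reproduces two rounds in which all the original clients respond at once. Thus Theorem~\ref{thm_mix} also bounds the time in which simultaneous responses forget their initial profile. Their stationary law differs from $\pi$ in general.
\end{remark}

\section{Illustrative Examples}\label{sec_examples}

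The statements in this section follow directly from Section~\ref{sec_results}. No simulations are used.

\subsection{A Linear Term in the Cost}
Consider identical clients with efforts in $[q,Q]$, $q>0$, cost $\alpha x^2+\ell x$ with $\alpha>0$, and unit price $a+\lambda\bar s$. The number $\ell\geq 0$ may represent a constant energy cost per local epoch. The sign of $a-\ell$ decides the behavior.
\begin{enumerate}
\item \textbf{Case $a>\ell$.} We have $\trel\le1+\lambda Q/(a-\ell)$ for all $\lambda$, $\beta$, and $m$. By Corollary~\ref{cor_static}(3), the mean effort is Lipschitz in $\lambda$, uniformly in $\beta$ and $m$. The jump disappears.
\item \textbf{Case $a=\ell$.} This is the game of Section~\ref{subsec_FL}, with $\lambda^*=2\alpha m/(m+1)$. The NE jumps, and the slowdown is polynomial.
\item \textbf{Case $a<\ell$.} Theorem~\ref{thm_slow} applies whenever
\[
2\alpha+\frac{\ell-a}{Q}<\lambda<2\alpha+\frac{\ell-a}{q}.
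\]
For large $\beta$ and $m$, clients who start at low effort stay there for an exponential time.
\end{enumerate}
For small $\ell-a>0$ and large $m$, the interval in the third case lies just above $\lambda^*$. This is where the purely quadratic model recommends operating. A base price that covers the linear part of the cost removes the risk.

\subsection{Indefinite Truncated Gaussians}\label{subsec_gauss}
Let $M$ be symmetric with nonnegative off-diagonal entries and an arbitrary diagonal, and let $a\ge0$. On any box in the nonnegative orthant, the density proportional to
\[
\exp\big(\tfrac12s^\top Ms+a^\top s\big)
\]
is of our form, with $\beta=1$ and $c_i(x)=-M_{ii}x^2/2$. By Theorem~\ref{thm_universal}, its Gibbs sampler mixes in a number of rounds polynomial in $W$ and $\log m$, whatever the signs of the eigenvalues of $M$.

A log-concave special case is the density proportional to $\exp(-\beta\sum_{i<j}b_{ij}(s_i-s_j)^2)$ on $[0,1]^m$, where $b_{ij}=b_{ji}\ge0$ and $\sum_{i\ne j}b_{ij}=1$. \citet{gerencser2023} prove that it mixes in Wasserstein distance in $\mathcal{O}(\beta)$ rounds, once $\beta$ exceeds a threshold that depends on the network. Here $J_{ij}=2b_{ij}$ and $W=2$, so $\trel\le e(1+2\beta)$ for every network and every $\beta$.

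\section{Technical Proofs and Theorems}\label{sec_proof}

We first bound the effect of one update by a substochastic matrix. We then estimate the lifetime of the corresponding random walk with killing. Assumption~\ref{ass_cost} is in force except in Section~\ref{subsec_proof_slow}.

\subsection{A Correlation Inequality}\label{subsec_proof_key}
We use the FKG inequality in the following form \citep{fkg1971,preston1974}. Suppose that a probability measure on a product of compact intervals has a positive continuous density $\varphi$ with $\varphi(s\vee s')\varphi(s\wedge s')\ge\varphi(s)\varphi(s')$. Then any two bounded measurable nondecreasing functions have nonnegative covariance. Since the entries of $J$ are nonnegative, this applies to $\pi$ conditioned on any value of $s_i$.

Let $\pi_i$ be the marginal density of $s_i$. It is positive and $C^1$ on $\cS_i$. For $f\in C^1(\cS)$, define
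\[
F_i(x)=\E[f\mid s_i=x],\qquad r_i(f)=\frac{\Cov(f,s_i)}{\mu_i}.
\]

\begin{lemma}\label{lem_monotone}
\leavevmode
\begin{enumerate}
\item The logit response of client $i$ is stochastically nondecreasing in the price. The responses to $p$ and $p'$ are at total variation distance at most $\beta Q_i|p-p'|/4$.
\item If $f\in C^1(\cS)$ is nondecreasing, then $E_if$ and $F_i$ are $C^1$ and nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p'>p$, the likelihood ratio of the two responses is proportional to the increasing function $e^{\beta(p'-p)x}$. This gives the stochastic order. The derivative of the response density with respect to $p$ is the density times $\beta(x-\text{mean})$. Its $L^1$ norm is at most $\beta Q_i/2$, which proves (1).

Both functions in (2) are $C^1$ by differentiation under the integral sign. The function $E_if$ is nondecreasing by (1), because $p_i$ is nondecreasing. Finally,
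\[
F_i'(x)=\E[\partial_if\mid s_i=x]+\beta\Cov(f,p_i\mid s_i=x)\ge0
\]
by the FKG inequality.
\end{proof}

Put $\bar p_i=\E[p_i]=a_i+(J\mu)_i$ and $w_{ij}=\beta J_{ij}\mu_i\mu_j$. On $\cS_i$, define
\begin{align*}
K_i(x)&=\mu_i\pi_i(Q_i)+\beta\int_x^{Q_i}\big(\mu_ic_i'(y)-\bar p_i\,y\big)\pi_i(y)\,dy,\\
C_i(x)&=\frac1{\mu_i}\int_x^{Q_i}(y-\mu_i)\pi_i(y)\,dy=\frac1{\mu_i}\int_{q_i}^x(\mu_i-y)\pi_i(y)\,dy.
\end{align*}
The function $C_i$ is positive on $(q_i,Q_i)$ and vanishes at both endpoints. Integration by parts gives
\begin{equation}\label{eq_r}
r_i(f)=\int_{q_i}^{Q_i}C_i(x)F_i'(x)\,dx.
\end{equation}
In particular, $r(f)\ge0$ when $f$ is nondecreasing.

\begin{lemma}\label{lem_identity}
For every $i$, we have $K_i(q_i)=\mu_i\pi_i(q_i)$, $K_i(Q_i)=\mu_i\pi_i(Q_i)$, and
\begin{equation}\label{eq_balance}
\pi_i(Q_i)-\pi_i(q_i)=\beta\big(\bar p_i-\E[c_i'(s_i)]\big).
\end{equation}
Moreover, for every $f\in C^1(\cS)$, the vector $r=r(f)$ satisfies
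\begin{equation}\label{eq_identity}
\sum_jw_{ij}(r_i-r_j)+\beta a_i\mu_ir_i+\int_{q_i}^{Q_i}K_iF_i'\,dx=\mu_i\,\E[\partial_if].
\end{equation}
\end{lemma}
\begin{proof}
Integrating $\partial_i(fe^{\beta P})$ over $\cS$ and normalizing, we obtain
\begin{equation}\label{eq_parts}
\pi_i(Q_i)F_i(Q_i)-\pi_i(q_i)F_i(q_i)+\beta\E[fc_i'(s_i)]=\E[\partial_if]+\beta\E[fp_i].
\end{equation}
The choice $f=1$ gives \eqref{eq_balance}. The value of $K_i(Q_i)$ is immediate, and \eqref{eq_balance} gives the value of $K_i(q_i)$. We now integrate by parts in one variable and use \eqref{eq_parts}:
\begin{align*}
\int K_iF_i'\,dx&=\mu_i\big(\pi_i(Q_i)F_i(Q_i)-\pi_i(q_i)F_i(q_i)\big)+\beta\E\big[(\mu_ic_i'(s_i)-\bar p_is_i)f\big]\\
&=\mu_i\E[\partial_if]+\beta\mu_i\E[fp_i]-\beta\bar p_i\E[fs_i]\\
&=\mu_i\E[\partial_if]+\beta\mu_i\Cov(f,p_i)-\beta\bar p_i\Cov(f,s_i).
\end{align*}
Here $\beta\mu_i\Cov(f,p_i)=\sum_jw_{ij}r_j$ and $\beta\bar p_i\Cov(f,s_i)=(\beta a_i\mu_i+\sum_jw_{ij})r_i$. This is \eqref{eq_identity}.
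\end{proof}

The next lemma shows that the integral in \eqref{eq_identity} is nonnegative for nondecreasing $f$. This is where Assumption~\ref{ass_cost} enters. Define
\[
\kappa_i=\inf_{q_i<x<Q_i}\frac{K_i(x)}{C_i(x)},\qquad K_i^*=\max_{\cS_i}K_i.
\]

\begin{lemma}\label{lem_kappa}
We have $\kappa_i\ge\mu_i\pi_i(q_i)>0$. If all $q_j$ are positive, then also $\kappa_i\ge K_i^*/\Gamma$.
\end{lemma}
\begin{proof}
Since $q_i\ge0$, the function
\[
u(x)=\frac1{\mu_i}\int_{q_i}^xy\,\pi_i(y)\,dy
\]
increases strictly from $0$ to $1$. Regard $K_i$ as a continuous function of $u\in[0,1]$. In the interior,
\[
\frac{dK_i}{du}=-\beta\mu_i\Big(\mu_i\frac{c_i'(x)}{x}-\bar p_i\Big),
\]
which is nonincreasing by Assumption~\ref{ass_cost}. So $K_i$ is concave in $u$. Its endpoint values are positive by Lemma~\ref{lem_identity}. Therefore
\[
K_i\ge\mu_i\pi_i(q_i)(1-u)\qquad\text{and}\qquad K_i\ge K_i^*\min\{u,1-u\}.
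\]
The first formula for $C_i$ gives $C_i\le1-u$, which proves the first claim. If $q_i>0$, the second formula gives
\[
C_i(x)\le\int_{q_i}^x\pi_i(y)\,dy\le\frac{\mu_i}{q_i}\,u(x)\le\Gamma u(x).
\]
Hence $C_i\le\Gamma\min\{u,1-u\}$, which proves the second claim.
\end{proof}

Define
\begin{equation}\label{eq_A}
d_i=\sum_jw_{ij}+\beta a_i\mu_i+\kappa_i,\qquad A_{ij}=\frac{w_{ij}}{d_i}.
\end{equation}
The matrix $A$ is nonnegative, has zero diagonal, and has row sums strictly less than one.

\begin{theorem}[Linear comparison]\label{thm_linear}
\leavevmode
\begin{enumerate}
\item If $f\in C^1(\cS)$ is nondecreasing, then $r=r(f)$ satisfies
\begin{equation}\label{eq_key}
0\le r_i\le(Ar)_i+\frac{\mu_i\,\E[\partial_if]}{d_i}\qquad\text{for all }i\in[m].
\end{equation}
\item Let $X^+$ and $X^-$ start from $Q$ and $q$ and follow the same fixed sequence of updates. Put
\[
\delta_j=\frac{\E X_j^+-\E X_j^-}{\mu_j}.
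\]
An update of client $i$ leaves $\delta_j$ unchanged for $j\ne i$ and replaces $\delta_i$ by a number in $[0,(A\delta)_i]$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_monotone}, $F_i'\ge0$. Thus \eqref{eq_r} and the definition of $\kappa_i$ give $\int K_iF_i'\ge\kappa_ir_i$. Inserting this in \eqref{eq_identity} proves (1).

For (2), first start the two runs from the laws $f^\pm\pi$, where $f^\pm$ is proportional to $\exp(\pm n\sum_js_j)$ and $n\ge1$. Then $f=f^+-f^-$ is $C^1$ and nondecreasing, $\E[f]=0$, and $\delta=r(f)$. Since $E_i$ is self-adjoint on $L^2(\pi)$, an update of client $i$ replaces the densities $f^\pm$ by $E_if^\pm$. By Lemma~\ref{lem_monotone}, their difference remains $C^1$ and nondecreasing along the whole sequence.

Just after an update of client $i$, this difference does not depend on $s_i$. So \eqref{eq_key} gives $0\le\delta_i\le(A\delta)_i$. The update does not change the other coordinates of $\delta$, and $A_{ii}=0$. This proves the claim for these initial laws.

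As $n\to\infty$, the laws $f^\pm\pi$ converge weakly to the point masses at $Q$ and $q$. The operators $E_i$ preserve continuity, so the means after any fixed number of updates converge. The inequalities pass to the limit.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm_mix} and~\ref{thm_universal} and Corollary~\ref{cor_static}}\label{subsec_proof_mix}
Define
\[
h=(I-A)^{-1}\one=\sum_{n\ge0}A^n\one\ge\one,\qquad \varrho_j=Q_j/\mu_j.
\]
The number $h_i$ is the expected lifetime of the random walk with transition matrix $A$ started at $i$. We call $N$ \emph{admissible} if $h\le N\one$ and $A\varrho\le N\one$. In that case $N\ge1$ and
\begin{equation}\label{eq_Ah}
Ah=h-\one\le(1-1/N)\,h.
\end{equation}

\begin{lemma}\label{lem_admissible}
The three conclusions of Theorem~\ref{thm_mix} hold for every admissible $N$.
\end{lemma}
\begin{proof}
\noindent\textbf{Step 1} (Contraction).
Let all runs use the same schedule, and generate each update by the quantile transform of a common uniform variable. By Lemma~\ref{lem_monotone}(1), this coupling preserves the order of profiles. Hence $|X_i-Y_i|\le X_i^+-X_i^-$ at all times.

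Suppose that $\psi\ge\varrho$ and $A\psi\le(1-\theta)\psi$ for some $\theta\in(0,1]$. Initially $\delta\le\varrho\le\psi$. We claim that
\begin{equation}\label{eq_super}
\E|X_i^k-Y_i^k|\le\mu_i\psi_i\,e^{-\theta k}.
\end{equation}
If $\delta\le b\psi$ at the start of a sweep, then Theorem~\ref{thm_linear}(2) shows that each update preserves this bound and yields $\delta_i\le(1-\theta)b\psi_i$ for the updated client. So $\delta\le(1-\theta)b\psi$ at the end of the sweep. For the random schedule, average $\delta$ over the schedule. After one more update, this average is at most $(1-1/m)I+A/m$ applied to its previous value. After $km$ updates it is therefore at most $(1-\theta/m)^{km}\psi$. Both cases give \eqref{eq_super}.

Now take $\psi=\varrho+2Nh$. Then
\[
A\psi\le N\one+2N(h-\one)\le(2N-1)h\le\Big(1-\frac1{2N}\Big)\psi,
\]
and $\mu_i\psi_i\le Q_i+2N^2\mu_i\le3N^2Q_i$. This proves \eqref{eq_contraction}.

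\noindent\textbf{Step 2} (Total variation).
Draw $Y^0$ from $\pi$ and use the above coupling for $k\ge1$ rounds. For $k$ further rounds, couple the two responses maximally at each update. As long as all these responses have agreed, the profiles differ coordinatewise by at most $|X^k-Y^k|$. Each client is updated $k$ times on average in the second phase. By Lemma~\ref{lem_monotone}(1) and \eqref{eq_contraction}, some pair of responses disagrees with probability at most
\[
k\sum_i\frac{\beta Q_i}{4}\sum_jJ_{ij}\,\E|X_j^k-Y_j^k|\le k\beta WN^2e^{-k/(2N)}\le2\beta WN^3e^{-k/(4N)}.
\]
Some client is missed in the second phase with probability at most $me^{-k}$. Outside these two events, $X^{2k}=Y^{2k}$. Since $Y^{2k}$ has law $\pi$, the bound on $\tmix(\epsilon)$ follows.

\noindent\textbf{Step 3} (Relaxation time).
The operator $T=m^{-1}\sum_iE_i$ is self-adjoint and positive semidefinite on $L^2(\pi)$. By \eqref{eq_Ah}, we may apply \eqref{eq_super} with $\theta=1/N$ and $\psi$ a large multiple of $h$. For every Lipschitz $f$ with $\E[f]=0$, this gives $\|T^{km}f\|_\infty\le C_fe^{-k/N}$. In fact the proof of \eqref{eq_super} gives the sharper factor $(1-1/(mN))^{km}$ in place of $e^{-k/N}$. Letting $k\to\infty$, we see that the spectral measure of $f$ is supported in $[0,1-1/(mN)]$. Therefore
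\[
\frac1m\sum_i\E\big[(f-E_if)^2\big]=\E[f\,(I-T)f]\ge\frac{\Var(f)}{mN}.
\]
Lipschitz functions are dense in $L^2(\pi)$, so $\trel\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_mix}]
By Lemma~\ref{lem_admissible}, it suffices to show that each finite number in \eqref{eq_N} is admissible.

\noindent\textbf{Step 1} (The scales $N_1$ and $N_2$).
Put
\begin{equation}\label{eq_R}
R=\max_i\frac{(JQ)_i}{a_i+\pi_i(q_i)/\beta}.
\end{equation}
By Lemma~\ref{lem_kappa}, $d_i\ge\beta\mu_i\big((J\mu)_i+a_i+\pi_i(q_i)/\beta\big)$. Hence
\[
(A\one)_i=\frac{\beta\mu_i(J\mu)_i}{d_i}\le\frac{R}{1+R},\qquad (A\varrho)_i=\frac{\beta\mu_i(JQ)_i}{d_i}\le R.
\]
Thus $1+R$ is admissible. Clearly $1+R\le N_2$.

For every feasible price $p$, the function $\beta(px-c_i(x))$ has oscillation at most $B$ on $\cS_i$. So every conditional density of $s_i$ is at least $e^{-B}/Q_i$, and the same holds for $\pi_i(q_i)$. This gives $R\le\max_i\beta Q_i(JQ)_ie^B\le Be^B$, that is, $1+R\le N_1$.

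\noindent\textbf{Step 2} (The scale $N_3$).
Assume that all $q_i$ are positive. Then $\varrho\le\Gamma\one$, so $A\varrho\le\Gamma\one$. To bound $h$, apply Lemma~\ref{lem_identity} to
\[
f(s)=\beta\,\mu^\top Js.
\]
This function is nondecreasing and takes values in $[0,\beta W]$. Hence $0\le r_i\le\E[fs_i]/\mu_i\le\beta W$. Also $F_i'\ge0$ and $\int F_i'\le\beta W$, so Lemma~\ref{lem_kappa} gives
\[
\int K_iF_i'\,dx\le K_i^*\beta W\le\kappa_i\Gamma\beta W.
\]
Since $\mu_i\E[\partial_if]=\sum_jw_{ij}$, identity \eqref{eq_identity} yields
\[
\sum_jw_{ij}(r_i-r_j)+\beta a_i\mu_ir_i+\kappa_i\Gamma\beta W\ge\sum_jw_{ij}.
\]
Let $v=r+(1+\Gamma\beta W)\one$. The last inequality implies
\[
d_i\big(v_i-(Av)_i\big)=\sum_jw_{ij}(r_i-r_j)+(\beta a_i\mu_i+\kappa_i)v_i\ge\sum_jw_{ij}+\beta a_i\mu_i+\kappa_i=d_i.
\]
Thus $(I-A)v\ge\one$. The matrix $(I-A)^{-1}$ is nonnegative, so $h\le v\le(1+\beta W+\Gamma\beta W)\one\le N_3\one$.
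\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_universal}]
\noindent\textbf{Step 1} (Relaxation time).
If $W=0$, then $A=0$ and $N=1$ is admissible. Otherwise, consider the game with base prices
\[
\tilde a_i=a_i+\frac{(JQ)_i}{\beta W},
\]
and let $\tilde\pi$ be its stationary law. In this game the quantity \eqref{eq_R} is at most $\beta W$. Its relaxation time is therefore at most $1+\beta W$.

The density $d\tilde\pi/d\pi$ is proportional to $\exp(Q^\top Js/W)$, whose exponent lies in $[0,1]$. So $b\le d\tilde\pi/d\pi\le eb$ for some $b>0$. The variance of $f$ is the infimum of $\E[(f-g)^2]$ over constants $g$. The term $\E[(f-E_if)^2]$ is the same infimum over functions $g$ of $s_{-i}$. Replacing $\pi$ by $\tilde\pi$ multiplies each of these quantities by a factor in $[b,eb]$. Hence $\trel\le e(1+\beta W)$.

\noindent\textbf{Step 2} (Mixing time).
After $\lceil\log(2m/\epsilon)\rceil$ rounds, every client has been selected with probability at least $1-\epsilon/2$. Condition on such a schedule. Let $\nu_i$ be the logit response of client $i$ to the price $a_i$, and let $\nu=\bigotimes_i\nu_i$. Given the past, the value drawn at the last update of client $i$ has density at most $e^{\beta Q_i(JQ)_i}$ with respect to $\nu_i$. So the profile has density at most $e^{\beta W}$ with respect to $\nu$. Since $d\pi/d\nu\ge e^{-\beta W/2}$, its density $f$ with respect to $\pi$ is at most $e^{3\beta W/2}$. Thus $\Var(f)\le e^{3\beta W/2}$.

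After $k$ further rounds, the total variation distance to $\pi$ is at most
\[
\tfrac12\|T^{km}(f-1)\|_{L^2(\pi)}\le\tfrac12e^{3\beta W/4-k/\trel}.
\]
This is at most $\epsilon/2$ when $k\ge\trel(\beta W+\log(1/\epsilon))$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_static}]
\noindent\textbf{Step 1} (Point (1)).
Take $f=s_j$. Then $0\le r\le Q_j\one$, and \eqref{eq_key} gives $r_i\le(Ar)_i$ for $i\ne j$. By induction on $n$, we have $r_i\le Q_j(A^n\one)_i$ whenever $\operatorname{dist}(i,j)\ge n$. By \eqref{eq_Ah}, $A^n\one\le A^nh\le Ne^{-n/N}\one$. Multiplying by $\mu_i\le Q_i$ gives the claim.

\noindent\textbf{Step 2} (Point (2)).
The derivative equals $r_i(f)$ for $f=\frac\beta2s^\top Js$, which is nondecreasing on $\cS$. Here $\mu_i\E[\partial_if]/d_i=(A\one)_i$. So \eqref{eq_key} gives $0\le r\le(I-A)^{-1}A\one=h-\one$.

\noindent\textbf{Step 3} (Point (3)).
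The potential in Example~\ref{eg_FL} is
\begin{equation}\label{eq_FL_potential}
P(s)=a\sum_is_i+\lambda m\,G(s)-\sum_i\alpha_is_i^2,\qquad G(s)=\frac1{2m^2}\Big(\Big(\sum_is_i\Big)^2+\sum_is_i^2\Big).
\end{equation}
So the derivative equals $r_i(f)$ for the nondecreasing function $f=\beta mG$. We have $\partial_if=\beta(\bar s+s_i/m)\le2\beta Q_{\max}$. Choose $i$ with $r_i$ maximal. Both the sum and the integral in \eqref{eq_identity} are then nonnegative, so $\beta a\mu_ir_i\le2\beta\mu_iQ_{\max}$.
\end{proof}

\subsection{Proofs for the Stationary FL Game}\label{subsec_proof_FL}

\begin{proof}[Proof of Theorem~\ref{thm_FL}]
Since $\Gamma\le\chi$ and $W\le m\lambda Q_{\max}^2$, the second term is at least $N_3$ and is admissible. Let $\lambda\ne\lambda^*$. The first term is at least $\chi$, and $A\varrho\le\chi\one$, so it remains to bound $h$. We show that $\pi$ must have a large density at the effort bounds, which forces the walk to be killed quickly.

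\noindent\textbf{Step 1} (Lower bound on the killing).
Since $\lambda^*<m\alpha_{\min}$, we have $m\alpha_i\le2m\alpha_i-\lambda^*\le2m\alpha_i$. With \eqref{eq_omega} and $\sum_i\omega_i=1$, this gives
\[
\lambda^*\ge\alpha_{\min},\qquad \omega_i\le2\chi\,\omega_{\min}\le2\chi/m.
\]
Equation~\eqref{eq_balance} reads $\pi_i(Q_i)-\pi_i(q_i)=\beta g_i$, where
\[
g_i=\lambda\bar\mu-(2\alpha_i-\lambda/m)\mu_i.
\]
Using $\omega_i(2\alpha_i-\lambda^*/m)=\lambda^*/m$, we find
\[
\sum_i\omega_ig_i=(\lambda-\lambda^*)\Big(\bar\mu+\frac1m\sum_i\omega_i\mu_i\Big).
\]
It follows that $\sum_i|g_i|\ge m\,q_{\min}|\lambda-\lambda^*|/(2\chi)$. We also have $|g_i|\le2Q_{\max}(\lambda+\alpha_{\max})\le2\chi Q_{\max}(\lambda+\lambda^*)$.

Put $\hat\kappa_i=\beta q_{\min}|g_i|/\chi$. By Lemma~\ref{lem_identity}, $K_i^*\ge\mu_i\max\{\pi_i(q_i),\pi_i(Q_i)\}\ge\beta\mu_i|g_i|$. So Lemma~\ref{lem_kappa} gives $\kappa_i\ge\hat\kappa_i$. The bounds on $g_i$ become
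\begin{equation}\label{eq_kappa_hat}
\sum_i\hat\kappa_i\ge\frac{\beta m\,q_{\min}^2|\lambda-\lambda^*|}{2\chi^2},\qquad \hat\kappa_i\le2\beta Q_{\max}^2(\lambda+\lambda^*).
\end{equation}

\noindent\textbf{Step 2} (Lifetime of the walk).
Let $y=h-\one\ge0$. Since $a=0$, the equation $(I-A)h=\one$ is equivalent to
\[
\sum_jw_{ij}(y_i-y_j)+\kappa_iy_i=\sum_jw_{ij}.
\]
Write $\langle y\rangle=\sum_j\mu_jy_j/\sum_j\mu_j$ and $b_i=\beta\lambda\mu_i\bar\mu$. The first sum equals $b_i(y_i-\langle y\rangle)$, and the right-hand side is at most $b_i$. Therefore
\[
y_i\le(1+\langle y\rangle)(1-t_i),\qquad t_i=\frac{\hat\kappa_i}{b_i+\hat\kappa_i}.
\]
Averaging over $i$ with the weights $\mu_i$ gives $1+\langle y\rangle\le1/\langle t\rangle$. Thus $h_i\le1+1/\langle t\rangle$ for all $i$.

By \eqref{eq_kappa_hat}, $b_i+\hat\kappa_i\le3\beta Q_{\max}^2(\lambda+\lambda^*)$. Each weight $\mu_i/\sum_j\mu_j$ is at least $1/(m\chi)$. Hence
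\[
\langle t\rangle\ge\frac1{m\chi}\cdot\frac{\sum_i\hat\kappa_i}{3\beta Q_{\max}^2(\lambda+\lambda^*)}\ge\frac{|\lambda-\lambda^*|}{6\chi^5(\lambda+\lambda^*)}.
\]
So $h_i\le7\chi^5(\lambda+\lambda^*)/|\lambda-\lambda^*|$, and Lemma~\ref{lem_admissible} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_BR}]
Every feasible price $p$ is positive. The function $px-(\alpha_i-\lambda/m)x^2$ is therefore strictly concave or strictly increasing on $\cS_i$, and the best response is unique. If $\beta\to\infty$ and the price converges, the logit response converges in probability to this best response. By induction on the number of updates, the run started at $s^0$ converges in probability to $s^k$ after $k$ sweeps. Likewise, the run started at $s^*$ converges to $s^*$. The stated $N$ is admissible for every $\beta$, so we may pass to the limit in \eqref{eq_contraction}.
\end{proof}

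\begin{proof}[Proof of Theorem~\ref{thm_window}]
\noindent\textbf{Step 1} (Limit law).
Write $s=zm\omega+y$, where $z=\bar s$ and $\sum_iy_i=0$. By \eqref{eq_omega} and \eqref{eq_FL_potential}, the potential at $\lambda^*$ equals
\[
\frac{\lambda^*}{2m}\Big(\Big(\sum_is_i\Big)^2-\sum_i\frac{s_i^2}{\omega_i}\Big)=-\frac{\lambda^*}{2m}\sum_i\frac{y_i^2}{\omega_i}.
\]
Put $y=\xi/\sqrt\beta$. For $\lambda=\lambda^*+\tau/(\beta m)$, the pair $(z,\xi)$ has density proportional to
\[
\exp\Big(-\frac{\lambda^*}{2m}\sum_i\frac{\xi_i^2}{\omega_i}\Big)\,e^{\tau G(s)}\,\one_{\{s\in\cS\}},\qquad s=zm\omega+\frac{\xi}{\sqrt\beta}.
\]
The first factor is integrable on the hyperplane $\sum_i\xi_i=0$. On $\cS$, both $z$ and $G$ are bounded. For $z\ne z_\pm$, the indicator converges to that of $z\in(z_-,z_+)$, and $G(s)\to\frac12(1+\sum_i\omega_i^2)z^2$. Dominated convergence proves (1).

\noindent\textbf{Step 2} (Lower bound).
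For large $\beta$ we have $\alpha_{\min}>\lambda/m$. The conditional law of $s_i$ is then a Gaussian of variance $1/(2\beta(\alpha_i-\lambda/m))$ restricted to an interval. Restricting a Gaussian to an interval does not increase its variance \citep{brascamp1976}. The test function $f=\bar s$ therefore satisfies
\[
\sum_i\E\big[(f-E_if)^2\big]\le\frac1{2\beta m(\alpha_{\min}-\lambda/m)}.
\]
By Step 1, $\Var(f)\to\Var(Z_\tau)$. This proves (2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_slow}}\label{subsec_proof_slow}

\begin{proof}
Choose $\eta\in(0,(Q-q)/2)$ and $\sigma>0$ such that
\[
\lambda(q+\eta)\le c'(q)-2\sigma,\qquad \lambda(Q-\eta)\ge c'(Q)+2\sigma.
\]
Set $m_0=2\lambda Q/\sigma$, $\gamma=\sigma\eta/4$, and $\beta_0=(\log2)/\gamma$.

\noindent\textbf{Step 1} (One update).
Let $s$ be the profile before an update. In both games, the marginal payoff of the selected client at effort $x$ differs from $\lambda\bar s-c'(x)$ by at most $2\lambda Q/m\le\sigma$. If $\bar s\le q+\eta$, then by convexity of $c$ it is at most $-\sigma$ on all of $[q,Q]$. The response density divided by $e^{-\beta\sigma x}$ is then nonincreasing. Hence the new effort minus $q$ is stochastically dominated by an exponential variable of rate $\beta\sigma$.

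\noindent\textbf{Step 2} (Escape probability).
Condition on the schedule and start from $q\one$. By the quantile coupling, there are independent exponential variables $\xi_1,\xi_2,\ldots$ of rate $\beta\sigma$ such that update $n$ produces an effort at most $q+\xi_n$ whenever $\bar s\le q+\eta$ before that update. Suppose that $\bar s$ first exceeds $q+\eta$ at update $n$. Then the variables attached to the most recent updates of the clients sum to more than $m\eta$. There are at most $m$ of them, and their indices are fixed by the schedule. Since $\E[e^{\beta\sigma\xi_1/2}]=2$, this has probability at most
\[
2^me^{-\beta\sigma\eta m/2}\le e^{-\gamma\beta m}.
\]
For $k\le e^{\gamma\beta m}/(8m)$ rounds, the run therefore keeps $\bar s\le q+\eta$ with probability at least $7/8$.

\noindent\textbf{Step 3} (Conclusion).
If $\bar s\ge Q-\eta$, the marginal payoff is at least $\sigma$ on $[q,Q]$. The same argument shows that the run from $Q\one$ keeps $\bar s\ge Q-\eta$ with probability at least $7/8$. The two laws of $X^k$ are at total variation distance at least $3/4$, so they cannot both be within $1/4$ of $\pi$.
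\end{proof}

\section{Conclusions and Future Work}\label{sec_conclusions}

We have shown that strong complementarities do not trap noisy clients, on any symmetric network, as long as marginal cost divided by effort is nondecreasing. Among convex nondecreasing costs, this condition separates polynomial from exponential mixing. Quadratic costs lie on its boundary, and in the stationary FL game the jump at $\lambda^*$ causes only a polynomial slowdown. An uncompensated linear cost makes the slowdown exponential for a range of reward factors. A base price larger than that linear cost removes both the slowdown and the jump.

\medskip
The following questions remain open.
\begin{enumerate}
\item Our proof uses reversibility, and hence a symmetric network with a common noise level, up to the reweighting of payoffs. We do not know whether Theorem~\ref{thm_mix} holds on directed networks or for arbitrary individual noise levels.

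\item When base prices and minimum efforts both vanish, Theorem~\ref{thm_universal} gives a relaxation time of optimal order, but its mixing bound is quadratic in $\beta W$. We expect the linear order to hold up to logarithms.

\item Integer efforts are not covered, because Lemma~\ref{lem_identity} integrates by parts. A total budget across training rounds is not covered either, because it makes the rounds substitutes. Both variants matter in FL and may behave differently.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Aizenman and Simon(1980)]{aizenman1980}
Aizenman, M., Simon, B., 1980. Local Ward identities and the decay of correlations in ferromagnets. Commun. Math. Phys. 77, 137--143.

\bibitem[Ascolani et~al.(2024)]{ascolani2024}
Ascolani, F., Lavenant, H., Zanella, G., 2024. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[Auletta et~al.(2016)]{auletta2016}
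Auletta, V., Ferraioli, D., Pasquale, F., Penna, P., Persiano, G., 2016. Convergence to equilibrium of logit dynamics for strategic games. Algorithmica 76, 110--142.

\bibitem[Ballester et~al.(2006)]{ballester2006}
Ballester, C., Calv\'o-Armengol, A., Zenou, Y., 2006. Who's who in networks. Wanted: the key player. Econometrica 74, 1403--1417.

\bibitem[Bauerschmidt and Bodineau(2019)]{bauerschmidt2019}
Bauerschmidt, R., Bodineau, T., 2019. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal. 276, 2582--2588.

\bibitem[Belhaj et~al.(2014)]{belhaj2014}
Belhaj, M., Bramoull\'e, Y., Dero\"ian, F., 2014. Network games under strategic complementarities. Games Econ. Behav. 88, 310--319.

\bibitem[Blume(1993)]{blume1993}
Blume, L.E., 1993. The statistical mechanics of strategic interaction. Games Econ. Behav. 5, 387--424.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
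Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.

\bibitem[Dobrushin(1968)]{dobrushin1968}
Dobrushin, R.L., 1968. The description of a random field by means of conditional probabilities and conditions of its regularity. Theory Probab. Appl. 13, 197--224.

\bibitem[Eldan et~al.(2022)]{eldan2022}
Eldan, R., Koehler, F., Zeitouni, O., 2022. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields 182, 1035--1051.

\bibitem[Ellis et~al.(1976)]{ellis1976}
Ellis, R.S., Monroe, J.L., Newman, C.M., 1976. The GHS and other correlation inequalities for a class of even ferromagnets. Commun. Math. Phys. 46, 167--182.

\bibitem[Feng et~al.(2026)]{feng2026}
Feng, W., Guo, H., Yang, M., 2026. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963.

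\bibitem[Fortuin et~al.(1971)]{fkg1971}
Fortuin, C.M., Kasteleyn, P.W., Ginibre, J., 1971. Correlation inequalities on some partially ordered sets. Commun. Math. Phys. 22, 89--103.

\bibitem[Gerencs\'er and Ottolini(2023)]{gerencser2023}
Gerencs\'er, B., Ottolini, A., 2023. Rates of convergence for Gibbs sampling in the analysis of almost exchangeable data. Stochastic Process. Appl. 165. arXiv:2010.15539.

\bibitem[Holley and Stroock(1987)]{holley1987}
Holley, R., Stroock, D., 1987. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. 46, 1159--1194.

\bibitem[Kennan(2001)]{kennan2001}
Kennan, J., 2001. Uniqueness of positive fixed points for increasing concave functions on $\mathbb{R}^n$: an elementary result. Rev. Econ. Dyn. 4, 893--899.

\bibitem[Kreindler and Young(2013)]{kreindler2013}
Kreindler, G.E., Young, H.P., 2013. Fast convergence in evolutionary equilibrium selection. Games Econ. Behav. 80, 39--67.

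\bibitem[Levin et~al.(2010)]{levin2010}
Levin, D.A., Luczak, M.J., Peres, Y., 2010. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. Probab. Theory Relat. Fields 146, 223--265.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, K., Wang, Z., Zuazua, E., 2026. Nonlinear equilibrium transitions in a potential game model for federated learning. Physica D 495, 135288. arXiv:2411.11793.

\bibitem[Maddux et~al.(2024)]{maddux2024}
Maddux, A., Ouhamma, R., Kamgarpour, M., 2024. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

\bibitem[Massai et~al.(2022)]{massai2022}
Massai, L., Como, G., Fagnani, F., 2022. Equilibria and systemic risk in saturated networks. Math. Oper. Res. 47. arXiv:1912.04815.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
McMahan, B., Moore, E., Ramage, D., Hampson, S., Ag\"uera y Arcas, B., 2017. Communication-efficient learning of deep networks from decentralized data. In: Proc. AISTATS, pp. 1273--1282.

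\bibitem[Monderer and Shapley(1996)]{monderer1996}
Monderer, D., Shapley, L.S., 1996. Potential games. Games Econ. Behav. 14, 124--143.

\bibitem[Montanari and Saberi(2010)]{montanari2010}
Montanari, A., Saberi, A., 2010. The spread of innovations in social networks. Proc. Natl. Acad. Sci. USA 107, 20196--20201.

\bibitem[Paliy and Sohn(2026)]{paliy2026}
Paliy, V., Sohn, Y., 2026. Rapid mixing within a phase for Ising models. arXiv:2610.23777.

\bibitem[Peres and Winkler(2013)]{peres2013}
Peres, Y., Winkler, P., 2013. Can extra updates delay mixing? Commun. Math. Phys. 323, 1007--1016.

\bibitem[Preston(1974)]{preston1974}
Preston, C.J., 1974. A generalization of the FKG inequalities. Commun. Math. Phys. 36, 233--241.

\end{thebibliography}

\end{document}
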